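# A SHORT PROOF AND A CORRECTION OF THE KARUSH-KUHN-TUCKER NECESSARY CONDITIONS FOR NONSMOOTH MULTIOBJECTIVE SEMI-INFINITE PROGRAMMING WITH VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Tung's necessary conditions for locally weakly efficient solutions of Lipschitz multiobjective semi-infinite programs with vanishing constraints. Under his hypotheses, an Abadie constraint qualification and the closedness of a cone, a single nearest-point argument gives a multiplier rule with two nonnegative multipliers for each equality-type constraint. The published rule, with one real multiplier for each such constraint, is false in general. We prove it when the scalar multiples of each equality-type Clarke subdifferential fill its linear hull, and we show that every nonempty compact convex set without this property yields a counterexample.

**Keywords.** Abadie constraint qualification; Clarke subdifferentials; Karush-Kuhn-Tucker conditions; Nearest points; Vanishing constraints.

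## 1. INTRODUCTION

Programs with vanishing constraints were introduced in [1] as models for topology optimization. Their constraint qualifications were examined in [2] for smooth data and in [3] for Lipschitz data. Karush-Kuhn-Tucker (KKT) conditions for multiobjective semi-infinite programs were obtained in [4] in the Lipschitz case and in [5] in the convex case. For problems having both features, sufficient conditions appear in [6], and necessary conditions are the main result of Tung [7, Proposition 3.1].

The proof in [7] excludes common tangent descent directions by means of the nonsmooth mean value theorem, the upper semicontinuity of the subdifferential and nested subsequences. It then applies a semi-infinite theorem of the alternative and a Carathéodory theorem for cones. The shortest related proof known to us is that of Goberna and Kanzi [5, Theorem 2], for convex data and inequality constraints. It also excludes all common descent directions first, and then invokes strong separation. A correction with a short proof of a related rule, stated with convexificators, is given in [8].

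Here we examine only one direction, the negative of the shortest vector that the KKT sum can produce. One chain of inequalities shows that this vector is zero. This direction is not our invention. It is the multiobjective steepest descent direction of Attouch, Garrigos and Goudou [9, Definition 1.6 and Proposition 1.7], with the cone generated by the constraint subgradients in place of their normal cone. They treat convex data and trace the idea to Henry, Cornet and Smale; see [10] for unconstrained Lipschitz objectives.

The result of [7] cannot be proved exactly as printed, because it is false. Its proof ends by replacing the linear hull of a subdifferential with the set of its scalar multiples. We prove what the argument of [7] reaches before that step, under the same hypotheses. We also prove the printed conclusion under a condition (S) on the subdifferentials of the equality-type constraints, which is automatic when those constraints are continuously differentiable or absent. No weaker condition on these subdifferentials, taken one at a time, is sufficient.

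Section 2 fixes the notation and the problem. Section 3 contains the proof, followed by the counterexamples, on which the proof does not depend.

## 2. PRELIMINARIES

For $A\subseteq\mathbb R^n$, we write $\operatorname{co}A$, $\operatorname{pos}A$ and $\operatorname{span}A$ for the convex hull, the generated convex cone and the linear hull, with $\operatorname{pos}\emptyset=\operatorname{span}\emptyset=\{0\}$. Sums of sets are taken elementwise. We put $\mathbb RA:=\{\mu a\mid\mu\in\mathbb R,\ a\in A\}$ and
$$A^-:=\{d\mid\langle a,d\rangle\le0,\ \forall a\in A\},\qquad A^\perp:=\{d\mid\langle a,d\rangle=0,\ \forall a\in A\}.$$
The contingent cone $\mathscr T(A,\bar x)$ consists of the vectors $d$ for which there are $\tau_k\downarrow0$ and $d_k\to d$ with $\bar x+\tau_kd_k\in A$. For an index set $J$, $\mathbb R_+^{|J|}$ denotes the finitely supported families of nonnegative numbers indexed by $J$.

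We use two elementary facts about a nonempty convex set $A$. The first restates convexity:
$$aA+bA=(a+b)A,\qquad a,b\ge0. \tag{2.1}$$
The second is that, if $A$ is closed, it has a point $p$ of least norm, and
$$\langle p,s-p\rangle\ge0,\qquad\forall s\in A. \tag{2.2}$$
Indeed, expand $\|p+\theta(s-p)\|^2\ge\|p\|^2$, divide by $\theta\in(0,1]$ and let $\theta\downarrow0$.

**Definition 2.1.** [11] For a locally Lipschitz function $\phi:\mathbb R^n\to\mathbb R$, the Clarke directional derivative and subdifferential are
$$\phi^o(\bar x,d):=\limsup_{\tau\downarrow0,\ x\to\bar x}\frac{\phi(x+\tau d)-\phi(x)}{\tau},\qquad \partial^C\phi(\bar x):=\{\xi\mid\langle\xi,d\rangle\le\phi^o(\bar x,d),\ \forall d\}.$$

**Lemma 2.1.** [11, Proposition 2.1.2] *The set $\partial^C\phi(\bar x)$ is nonempty, convex and compact, and $\phi^o(\bar x,d)=\max_{\xi\in\partial^C\phi(\bar x)}\langle\xi,d\rangle$.*

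The problem studied in [7] is
$$\begin{aligned}\text{(P)}\qquad\mathbb R^m_+-\min\quad&(f_1(x),\dots,f_m(x))\\ \text{s.t.}\quad&g_t(x)\le0\ (t\in T),\quad h_i(x)=0\ (i\in I_h),\\ &H_i(x)\ge0,\quad G_i(x)H_i(x)\le0\ (i\in I_l).\end{aligned}$$
All functions are locally Lipschitz on $\mathbb R^n$, the set $T$ is arbitrary, and $I_h,I_l$ are finite. Let $\Omega$ be the feasible set, $I:=\{1,\dots,m\}$ and $\Sigma:=\{\alpha\in\mathbb R^m_+\mid\sum_i\alpha_i=1\}$.

**Definition 2.2.** A point $\bar x\in\Omega$ is locally weakly efficient, written $\bar x\in\operatorname{locWE}(P)$, if
$$\max_{i\in I}\,\big(f_i(x)-f_i(\bar x)\big)\ge0\quad\text{for all }x\in\Omega\text{ near }\bar x.$$

Fix $\bar x\in\Omega$ and let $I_g:=\{t\in T\mid g_t(\bar x)=0\}$. Partition $I_l$ into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, where the first subscript is the sign of $H_i(\bar x)$ and the second is the sign of $G_i(\bar x)$.

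**Definition 2.3.** [7] The point $\bar x$ is VC-stationary if
$$0\in\sum_{i\in I}\alpha_i\partial^Cf_i(\bar x)+\sum_{t\in I_g}\lambda^g_t\partial^Cg_t(\bar x)+\sum_{i\in I_h}\lambda^h_i\partial^Ch_i(\bar x)-\sum_{i\in I_l}\lambda^H_i\partial^CH_i(\bar x)+\sum_{i\in I_l}\lambda^G_i\partial^CG_i(\bar x)$$
for some $\alpha\in\Sigma$, $\lambda^g\in\mathbb R_+^{|I_g|}$ and real $\lambda^h_i,\lambda^H_i,\lambda^G_i$ such that

- $\lambda_i^H=0$ on $I_{+0}\cup I_{+-}$, and $\lambda_i^H\ge0$ on $I_{00}\cup I_{0-}$;
- $\lambda_i^G\ge0$ on $I_{+0}\cup I_{00}$, and $\lambda^G_i=0$ elsewhere.

It is strong stationary if, in addition, one can take $\lambda_i^G=0$ on $I_{00}$.

## 3. KARUSH-KUHN-TUCKER OPTIMALITY CONDITIONS

We sort the constraint subdifferentials by the sign allowed for their multipliers.

- $(D_j)_{j\in J}$ lists the sets $\partial^Cg_t(\bar x)$ $(t\in I_g)$, $-\partial^CH_i(\bar x)$ $(i\in I_{00}\cup I_{0-})$ and $\partial^CG_i(\bar x)$ $(i\in I_{+0})$.
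- $(D_j)_{j\in J_1}$ is the same list enlarged by $\partial^CG_i(\bar x)$ $(i\in I_{00})$.
- $(E_r)_{r\in K}$ lists the *equality-type* sets $\partial^Ch_i(\bar x)$ $(i\in I_h)$ and $-\partial^CH_i(\bar x)$ $(i\in I_{0+})$.

In this notation, strong stationarity means that
$$0\in\sum_{i\in I}\alpha_i\partial^Cf_i(\bar x)+\sum_{j\in J}\lambda_jD_j+\sum_{r\in K}\mu_rE_r \tag{3.1}$$
for some $\alpha\in\Sigma$, $\lambda\in\mathbb R^{|J|}_+$ and real $\mu_r$. VC-stationarity is the same statement with $J_1$ in place of $J$. The two cones of [7] are
$$\Delta:=\operatorname{pos}\bigcup_{j\in J}D_j+\operatorname{span}\bigcup_{r\in K}E_r,\qquad\Delta_1:=\operatorname{pos}\bigcup_{j\in J_1}D_j+\operatorname{span}\bigcup_{r\in K}E_r.$$
Since $(\operatorname{pos}A+\operatorname{span}B)^-=A^-\cap B^\perp$, the constraint qualifications of [7] read
$$\text{(ACQ)}\quad\Delta^-\subseteq\mathscr T(\Omega,\bar x),\qquad\qquad\text{(VC-ACQ)}\quad\Delta_1^-\subseteq\mathscr T(\Omega,\bar x).$$
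We also consider the condition
$$\text{(S)}\qquad\operatorname{span}E_r=\mathbb RE_r,\quad\forall r\in K.$$
A set $E_r$ has this property if it is a singleton, if it lies on a line through the origin, or if it contains the origin in its relative interior.

**Proposition 3.1.** *Let $\bar x\in\operatorname{locWE}(P)$.*

*(i) Suppose that (ACQ) holds at $\bar x$ and $\Delta$ is closed. Then there are $\alpha\in\Sigma$, $\lambda\in\mathbb R^{|J|}_+$ and $\mu_r^+,\mu_r^-\ge0$ such that*
$$0\in\sum_{i\in I}\alpha_i\partial^Cf_i(\bar x)+\sum_{j\in J}\lambda_jD_j+\sum_{r\in K}\big(\mu_r^+E_r-\mu_r^-E_r\big). \tag{3.2}$$
*If (S) also holds, then $\bar x$ is strong stationary.*

*(ii) Suppose that (VC-ACQ) holds at $\bar x$ and $\Delta_1$ is closed. Then (3.2) holds with $J_1$ in place of $J$. If (S) also holds, then $\bar x$ is VC-stationary.*

*Proof.* We prove (i). For (ii), read $J_1,\Delta_1$ for $J,\Delta$.

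Let $C:=\{\sum_i\alpha_i\xi_i\mid\alpha\in\Sigma,\ \xi_i\in\partial^Cf_i(\bar x)\}$. This set is convex by (2.1), and it is compact as a continuous image of a compact set. Hence $C+\Delta$ is closed and convex. Let $p$ be its point of least norm, and put $d:=-p$.

Apply (2.2) to the points $s=p+y$ with $y\in\Delta$, and to the points $s\in\partial^Cf_i(\bar x)$, all of which lie in $C+\Delta$. This gives, respectively,
$$d\in\Delta^-\qquad\text{and}\qquad f_i^o(\bar x,d)\le-\|p\|^2\quad(i\in I),$$
the latter by Lemma 2.1. By (ACQ), there are $\tau_k\downarrow0$ and $d_k\to d$ with $\bar x+\tau_kd_k\in\Omega$. Let $\kappa$ be a common Lipschitz constant of the $f_i$ near $\bar x$. For large $k$, weak efficiency gives
$$0\le\max_{i\in I}\frac{f_i(\bar x+\tau_kd_k)-f_i(\bar x)}{\tau_k}\le\max_{i\in I}\frac{f_i(\bar x+\tau_kd)-f_i(\bar x)}{\tau_k}+\kappa\|d_k-d\|.$$
As $I$ is finite, taking the upper limit yields
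$$0\le\max_{i\in I}f_i^o(\bar x,d)\le-\|p\|^2.$$
Thus $p=0$, that is, $0\in C+\Delta$.

An element of $\Delta$ is a finite nonnegative combination of vectors from the convex sets $D_j$, $E_r$ and $-E_r$. Merging the terms that come from the same set by (2.1), we obtain (3.2). Under (S), each set $\mu_r^+E_r-\mu_r^-E_r$ lies in $\operatorname{span}E_r=\mathbb RE_r$, so (3.2) gives (3.1). □

**Remark 3.1.** Lemma 2.1 is the only result of nonsmooth analysis used above. The proof needs no mean value theorem, semicontinuity, subsequence, theorem of the alternative or Carathéodory theorem. Inequality (2.2) is the usual starting point for separation in $\mathbb R^n$. Using it directly removes the intermediate statements about all descent directions that appear in [5, 7]. The test point $p+y$ also replaces the Moreau decomposition used for tangency in [9].

Proposition 3.1 of [7] asserts strong stationarity and VC-stationarity without (S). The following example refutes both assertions.

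**Example 3.1.** Let $n=2$, $m=1$ and $T=I_h=I_l=\{1\}$, with
$$f_1(x)=x_1-x_2,\quad g_1(x)=\sqrt{1+\|x\|^2}-1,\quad h_1(x)=\max\{0,x_1,x_2\},\quad H_1\equiv1,\quad G_1\equiv-1.$$
All these functions are convex and globally Lipschitz. Since $\Omega=\{0\}$, the point $\bar x=0$ is a solution. The gradients of $g_1,H_1,G_1$ vanish at $\bar x$, and
$$E:=\partial^Ch_1(\bar x)=\operatorname{co}\{(0,0),(1,0),(0,1)\}.$$
Therefore $\Delta=\Delta_1=\mathbb R^2$ is closed and has polar $\{0\}$, so (ACQ) and (VC-ACQ) hold.

Either kind of stationarity would require $(-1,1)\in\mu E$ for some $\mu\in\mathbb R$. This is impossible, because no vector of $\mu E$ has coordinates of strictly opposite signs. In contrast, (3.2) holds with $\mu^+=\mu^-=1$, since $(1,-1)+(0,1)-(1,0)=(0,0)$.

The same failure occurs for every set that violates (S).

**Proposition 3.2.** *Let $E\subset\mathbb R^n$ be nonempty, compact and convex, with $\mathbb RE\ne\operatorname{span}E$. There is a problem (P) with convex, globally Lipschitz data and a solution $\bar x$ such that:*

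*(i) $E$ is the only equality-type set at $\bar x$;*

*(ii) (ACQ) and (VC-ACQ) hold at $\bar x$, and $\Delta=\Delta_1$ is closed;*

*(iii) $\bar x$ is neither VC-stationary nor strong stationary.*

*Proof.* Put $V:=\operatorname{span}E$. We first find $\xi\in E$ and $v\in V$ with
$$v\notin\mathbb RE-\mathbb R_+\xi. \tag{3.3}$$
If $0\in E$, take $\xi=0$ and $v\in V\setminus\mathbb RE$.

If $0\notin E$, let $p$ be the point of least norm of $E$. By (2.2), $\langle p,y\rangle>0$ on $E$. As $V\ne\mathbb Rp$, there is a nonzero $v\in V$ orthogonal to $p$. Let $\xi$ maximize $\langle v,y\rangle/\langle p,y\rangle$ over $y\in E$, with maximum $c$, and put $a:=v-cp$. Then
$$\langle a,y\rangle\le0\ \ (y\in E),\qquad\langle a,\xi\rangle=0,\qquad\langle a,v\rangle=\|v\|^2>0.$$
Suppose that $v=\mu y-\lambda\xi$ with $y\in E$ and $\lambda\ge0$. Pairing with $a$ gives $\mu<0$. Pairing with $p$ then gives $0=\mu\langle p,y\rangle-\lambda\langle p,\xi\rangle<0$, a contradiction. This proves (3.3).

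Let $\pi$ be the orthogonal projection onto $V$. Take $m=1$, $T=I_h=I_l=\{1\}$, $H_1\equiv1$, $G_1\equiv-1$ and
$$f_1(x)=-\langle v,x\rangle,\qquad g_1(x)=\sqrt{1+\|\pi x\|^2}-1-\langle\xi,x\rangle,\qquad h_1(x)=\max_{y\in E}\langle y,x\rangle.$$
A feasible point satisfies $\sqrt{1+\|\pi x\|^2}-1\le\langle\xi,x\rangle\le h_1(x)=0$, so $\pi x=0$. Conversely, every point of $V^\perp$ is feasible. Thus $\Omega=V^\perp$, and $\bar x=0$ is a solution because $f_1$ vanishes on $\Omega$.

We have $\nabla g_1(0)=-\xi$. Also $\partial^Ch_1(0)=E$, since the Clarke and convex subdifferentials of a finite convex function agree [11, Proposition 2.2.7]. Hence $\Delta=\Delta_1=V$ and $\Delta^-=V^\perp=\mathscr T(\Omega,0)$, which gives (i) and (ii). Either kind of stationarity would mean $0\in-v-\lambda\xi+\mu E$ with $\lambda\ge0$ and $\mu\in\mathbb R$, contrary to (3.3). □

**Remark 3.2.** The failure also arises from the vanishing constraints alone. In Example 3.1, drop the equality constraint and take $H_1(x)=\max\{0,x_1,x_2\}$ and $G_1\equiv1$. Then $I_{0+}=\{1\}$, and the same computation applies.

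**Remark 3.3.** The strong duality statements [7, Propositions 4.2 and 4.4] begin by asserting that VC-stationarity multipliers exist. That assertion fails in Example 3.1, and it holds under (S) by Proposition 3.1 (ii). We make no claim about the other duality or sufficiency statements of [7].

## REFERENCES

[1] W. Achtziger, C. Kanzow, Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications, Math. Program. 114 (2008), 69-99.

[2] T. Hoheisel, C. Kanzow, On the Abadie and Guignard constraint qualifications for mathematical programs with vanishing constraints, Optimization 58 (2009), 431-448.

[3] S. Kazemi, N. Kanzi, Constraint qualifications and stationary conditions for mathematical programming with non-differentiable vanishing constraints, J. Optim. Theory Appl. 179 (2018), 800-819.

[4] N. Kanzi, S. Nobakhtian, Optimality conditions for nonsmooth semi-infinite multiobjective programming, Optim. Lett. 8 (2014), 1517-1528.

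[5] M.A. Goberna, N. Kanzi, Optimality conditions in convex multiobjective SIP, Math. Program. 164 (2017), 167-191; arXiv:1608.03115.

[6] S.M. Guu, Y. Singh, S.K. Mishra, On strong KKT type sufficient optimality conditions for multiobjective semi-infinite programming problems with vanishing constraints, J. Inequal. Appl. 2017 (2017), Article 282.

[7] L.T. Tung, Karush-Kuhn-Tucker optimality conditions and duality for nonsmooth multiobjective semi-infinite programming problems with vanishing constraints, Appl. Set-Valued Anal. Optim. 4 (2022), 1-26.

[8] N.A. Gadhi, A. Ichatouhane, A note on the paper "Optimality conditions for nonsmooth interval-valued and multiobjective semi-infinite programming", RAIRO Oper. Res. 55 (2021), 13-22.

[9] H. Attouch, G. Garrigos, X. Goudou, A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions, J. Math. Anal. Appl. 422 (2015), 741-771; arXiv:1406.1694.

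[10] B. Gebken, S. Peitz, An efficient descent method for locally Lipschitz multiobjective optimization problems, J. Optim. Theory Appl. 188 (2021), 696-723; arXiv:2004.11578.

[11] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
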